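# The limit game for partially observed risk-sensitive control of linear systems and independent units with averaged noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-horizon risk-sensitive control of a partially observed, discrete-time linear system whose noise is the mean of $n$ i.i.d. vectors, with risk parameter $n$. For a compact control set, bounded continuous costs and any noise law with finite Laplace transform, the optimal cost converges to the value of a deterministic game. This need not be the game given by the rate functions: its controller sees every statistic whose sum over a sample is determined by the sum of the outputs. For nondegenerate integer noise and algebraic coefficients, it sees all Galois conjugates of the system. The result follows from a limit theorem for independent nonlinear units with finitely many controls and averaged outputs. If the output is quadratic in the averaged noise, the limit may fail to exist.

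## 1 Introduction

The link between partially observed risk-sensitive control and dynamic games was explored for nonlinear systems by Whittle [15]. It was proved in discrete time, for Gaussian noise, by James, Baras and Elliott [12]. Albertini and Dai Pra [1] extended it to noises satisfying a large deviation principle, and the infinite horizon was treated in [2]. In the limit an opponent chooses the disturbances and pays their rate function, while the controller keeps its original outputs. Related limits under complete observation are studied in [4, 9].

In [1] the observation noise must have densities whose rescaled logarithms are locally equicontinuous. This suits densities proportional to $e^{-k/\epsilon}$. In general it excludes the most classical source of large deviations, the mean of $n=1/\epsilon$ independent variables. We ask what the limit is for such a noise.

Consider the system
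$$x_{t+1}=Ax_t+b(u_t)+Bw_t,\qquad y_t=Cx_t+Dv_t, \tag{1.1}$$
where $x_0$ is given, $b$ is continuous, and $u_t$ is a function of $y_1,\dots,y_t$ with values in a compact set. The noise $z=(w_0,\dots,w_{N-1},v_1,\dots,v_{N-1})$ is the mean of $n$ independent vectors whose common law $\lambda$ has finite Laplace transform. For bounded continuous $g_t$, the cost is
$$J_n=\frac1n\log E\exp\Big[n\Big(\sum_{t=0}^{N-1}g_t(x_t,u_t)+g_N(x_N)\Big)\Big]. \tag{1.2}$$
If $I$ is the Cramér rate function of $\lambda$, the game suggested by [1] has dynamics and outputs (1.1), and cost
$$\sup_z\Big[\sum_{t=0}^{N-1}g_t(x_t,u_t)+g_N(x_N)-I(z)\Big]. \tag{1.3}$$

We prove that $\inf J_n$ converges for every such $\lambda$, and we identify the limit game (Theorem 2). Its opponent chooses a new law for the summands and pays relative entropy. Its controller observes the means of all *additive statistics*, that is, functions whose sum over a sample can be recovered from the sum of the outputs.

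If some convolution power of $\lambda$ has an absolutely continuous part, this game reduces to (1.3). If $\lambda$ is a nondegenerate law on the integer lattice and the matrices have algebraic entries, the controller also sees the outputs of the conjugate systems. With a coefficient $\sqrt2$, for instance, it sees how the system with coefficient $-\sqrt2$ responds to the same disturbances. The underlying result, Theorem 1, concerns $n$ independent units with arbitrary measurable dynamics, a common control from a finite set, and averaged outputs.

Unlike [1], we treat only the optimal cost from the initial time, and we do not allow nonlinear functions of the averaged noise in the output. The second restriction cannot simply be dropped. For $y=x^2+v$ we give a problem whose optimal cost tends to zero along prime $n$ and stays away from zero along squares.

Several earlier works are close to ours. Optimal costs are known to be discontinuous under weak convergence of observation channels [16], and rational independence of gains governs the degrees of freedom of interference channels [10]. Large deviations under exact conditioning have been obtained for lattice sums [11] and for continuous conditional kernels [17]. The functional equation defining additive statistics is classical in the theory of sufficiency [6, 7, 13]. What appears to be new is that its solutions account for all the information in a sum at the exponential scale, with no lattice, density or continuity assumption. No local limit theorem is available in this generality, and we replace it by a contiguity inequality that is uniform in $n$.

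Section 2 introduces additive statistics, and Section 3 develops the two main tools. The limit theorem is proved in Section 4 and applied to (1.1) in Section 5. The Appendix computes the additive statistics in three cases.

## 2 Preliminary notions

Let $(\Omega,\lambda)$ be a probability space, and let $\omega_1,\omega_2,\dots$ be independent with law $\lambda$. We write $\bar f=n^{-1}\sum_{j\le n}f(\omega_j)$ and $\nu(f)=\int f\,d\nu$. Let $H(\nu)$ be the relative entropy of a probability measure $\nu$ with respect to $\lambda$, and set
$$\mathcal N=\{\nu:H(\nu)<\infty\},\qquad \mathcal P=\{p\in L^\infty(\lambda):\operatorname{ess\,inf}p>0\},$$
$$\mathcal E=\{T:\lambda(e^{s|T|})<\infty\text{ for some }s>0\}.$$
The set $\mathcal E$ is a linear space. Every $T\in\mathcal E$ is integrable under every $\nu\in\mathcal N$, and the entropy inequality reads
$$\nu(T)\le H(\nu)+\log\lambda(e^T). \tag{2.1}$$

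Fix a measurable map $O:\Omega\to\mathbb R^d$, and put $S_m=\sum_{j\le m}O(\omega_j)$.

**Definition 2.1** A measurable $T:\Omega\to\mathbb R$ is *$O$-additive* if, for every $m\ge1$, the sum $\sum_{j\le m}T(\omega_j)$ is almost surely a Borel function of $S_m$. The space of $O$-additive elements of $\mathcal E$ is denoted by $\mathcal A(O)$.

Affine functions of $O$ are additive, but there can be others. If $\lambda$ is carried by $\{0,1,\sqrt2\}$ and $O$ is the identity, then $S_m$ tells how often each value occurred, so every function is additive.

A law on a Euclidean space is called *spread out* if some convolution power has a nonzero absolutely continuous part. The next result is proved in the Appendix.

**Proposition 2.2** *Let $\Omega=\mathbb R^q$, let the coordinates belong to $\mathcal E$, and let $O$ be linear.*

*a) If the law of $O\omega$ is spread out in the range of $O$, then $\mathcal A(O)$ consists of the affine functions of $O\omega$.*

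*b) If $\lambda$ is carried by $\mathbb Z^q$ and by no affine hyperplane, then $\mathcal A(O)$ consists of the affine functions whose linear part vanishes on $\mathbb Z^q\cap\ker O$.*

*c) If $\lambda$ is the middle-thirds Cantor measure and $O$ is the identity, then $\mathcal A(O)$ consists of the affine functions.*

We also need a dual description of additivity.

**Definition 2.3** $\mathcal M(O)$ is the set of functions $f=m\,E[k\mid\omega_1=\cdot\,]$, where $m\ge1$ and $k$ is a bounded symmetric function on $\Omega^m$ with $E[k\mid S_m]=0$. We call $k$ a *kernel* for $f$.

For $n\ge m$, let $U_n(k)$ be the average of $k$ over all subsamples of size $m$ of $\omega_1,\dots,\omega_n$. Conditioning on the sum of a subsample and on the variables outside it shows that
$$E[k\mid S_m]=0\quad\Longrightarrow\quad E[U_n(k)\mid S_n]=0. \tag{2.2}$$

**Lemma 2.4** *i) $\mathcal M(O)$ is a linear space of bounded functions of mean zero. If $O$ is a subvector of $O'$, then $\mathcal M(O')\subset\mathcal M(O)$ and $\mathcal A(O)\subset\mathcal A(O')$.*

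*ii) A function $T\in L^1(\lambda)$ is $O$-additive if and only if $\lambda(Tf)=0$ for all $f\in\mathcal M(O)$.*

*Proof.* If $k$ is a kernel for $f$, then so is $U_n(k)$, by (2.2). Any two elements therefore have kernels of a common order, which gives linearity. The rest of i) follows from the definitions.

For ii), put $\Sigma=\sum_{j\le m}T(\omega_j)$, so that $\lambda(Tf)=E[k\Sigma]$. This vanishes if $T$ is additive. Conversely, let $h$ be the sign of $\Sigma-E[\Sigma\mid S_m]$, and take $k=h-E[h\mid S_m]$. Then
$$0=E[k\Sigma]=E\big|\Sigma-E[\Sigma\mid S_m]\big|.\qquad\blacksquare$$

## 3 Laws that a sum cannot separate

We show first that two laws whose densities lie in $\mathcal P$ and differ by an element of $\mathcal M(O)$ cannot be told apart reliably from $S_n$. We then show that such laws approximate any laws of finite entropy that agree on $\mathcal A(O)$.

We use the following inequality of Arcones and Giné [3, Proposition 2.3]. Let $h$ be a symmetric function of $r$ i.i.d. variables, with $|h|\le\beta$, whose integral in any one variable is zero. Then
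$$P(|U_n(h)|>x)\le c_1\exp\big(-c_2\,n\,(x/\beta)^{2/r}\big),\qquad x>0,\ n\ge r, \tag{3.1}$$
where $c_1,c_2>0$ depend only on $r$.

**Proposition 3.1 (Contiguity)** *Let $p_0,p_1\in\mathcal P$ be probability densities with $p_1-p_0\in\mathcal M(O)$, and let $P_i=(p_i\lambda)^{\otimes n}$. There are $c>0$ and $\kappa\ge1$ such that, for all large $n$ and all $\Delta\in\sigma(S_n)$,*
$$P_1(\Delta)\ge c\,P_0(\Delta)^\kappa .$$

*Proof.* Let $k$ be a kernel of order $m$ for $f=p_1-p_0$, and let $n\ge m$. For $s\in[0,1]$ put $p_s=p_0+sf$, and let $P_s,E_s$ refer to sampling from $p_s\lambda$. The functions
$$k_s=\frac{k}{p_s(\omega_1)\cdots p_s(\omega_m)}$$
are bounded uniformly in $s$. They satisfy $E_s[k_s\mid S_m]=0$ and $mE_s[k_s\mid\omega_1=\cdot\,]=f/p_s$. The Hoeffding decomposition under $P_s$ is therefore
$$U_n(k_s)=\overline{f/p_s}+R,\qquad R=\sum_{r=2}^m\binom mr U_n(h_{r,s}), \tag{3.2}$$
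where the $h_{r,s}$ satisfy the hypotheses of (3.1) with a common bound $\beta$.

Only $x\le\beta$ matters in (3.1), and there $(x/\beta)^{2/r}\ge x/\beta$ because $r\ge2$. Hence there are $a>0$ and $K>1$, independent of $n$ and $s$, such that
$$E_s\,e^{an|R|}\le K. \tag{3.3}$$

We may assume that $P_0(\Delta)>0$. Then $P_s(\Delta)$ is a positive polynomial on $[0,1]$. By (3.2), and by (2.2) applied under $P_s$,
$$\frac d{ds}P_s(\Delta)=nE_s\big[1_\Delta\,\overline{f/p_s}\,\big]=-nE_s[1_\Delta R].$$
Put $\ell(s)=\log(K/P_s(\Delta))$. Jensen's inequality and (3.3) give
$$|\ell'(s)|\le E_s\big[n|R|\,\big|\,\Delta\big]\le a^{-1}\log E_s\big[e^{an|R|}\,\big|\,\Delta\big]\le a^{-1}\ell(s).$$
Thus $\ell(1)\le e^{1/a}\ell(0)$. This is the claim, with $\kappa=e^{1/a}$ and $c=K^{1-\kappa}$. ∎

In a control problem one must compare many laws, one for each control sequence. Let $U$ be a finite set and $N\ge1$. Words $u\in U^N$ are called *leaves*, and shorter words $\alpha$ are called *nodes*. The symbol $\le$ denotes the prefix order.

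Suppose that each node carries a measurable vector-valued map $O^\alpha$ on $\Omega$. Assume that $O^\emptyset=0$ and that $O^\alpha$ is a subvector of $O^{\alpha'}$ whenever $\alpha\le\alpha'$, the root map being regarded as the empty vector. Write $\mathcal A^\alpha=\mathcal A(O^\alpha)$ and $\mathcal M^\alpha=\mathcal M(O^\alpha)$.

**Definition 3.2** A family $(\nu_u)_{u\in U^N}$ in $\mathcal N$ is *consistent* if $\nu_u$ and $\nu_{u'}$ agree on $\mathcal A^\alpha$ for every node $\alpha\le u,u'$. It is *regular* if it has densities $p_u\in\mathcal P$ with $p_u-p_{u'}\in\mathcal M^\alpha$ for every node $\alpha\le u,u'$.

Regular families are consistent, by Lemma 2.4.

**Proposition 3.3 (Approximation)** *Let the maps $F^u:\Omega\to\mathbb R^l$ have components in $\mathcal E$. For every consistent family $(\nu_u)$ and every $\delta>0$ there is a regular family $(\mu_u)$ such that, for all $u$,*
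$$|\mu_u(F^u)-\nu_u(F^u)|<\delta,\qquad H(\mu_u)<H(\nu_u)+\delta .$$

*Proof.* Consider the vectors $(\mu_u(F^u),c_u)_u$ with $(\mu_u)$ regular and $c_u\ge H(\mu_u)$. They form a nonempty convex set. If the claim fails, a linear functional strictly separates $(\nu_u(F^u),H(\nu_u))_u$ from this set. Oriented so as to be larger on the set, it has nonnegative coefficients $\theta_u$ on the $c_u$. Since $c_u\ge0$ on the set, these coefficients can be increased slightly without losing strict separation.

We thus obtain $\theta_u>0$ with $\sum\theta_u=1$, and $\varphi_u\in\mathcal E$, such that
$$\sum_u\theta_u[H(\nu_u)-\nu_u(\varphi_u)]<\eta:=\inf_{(\mu_u)\text{ regular}}\sum_u\theta_u[H(\mu_u)-\mu_u(\varphi_u)]. \tag{3.4}$$
In particular $\eta$ is finite. We shall contradict (3.4) by constructing Lagrange multipliers.

*Step 1: a linear multiplier.* Let $\mathcal L$ be the space of families $(g_u)$ in $L^\infty(\lambda)$ with $g_u-g_{u'}\in\mathcal M^\alpha$ for every node $\alpha\le u,u'$. For families in $\mathcal P$ define
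$$\Phi(f)=\sum_u\theta_u\,\lambda\big(f_u(\log f_u-1-\varphi_u)\big),$$
and for families in $L^\infty(\lambda)$ define
$$\Psi(f)=\inf\{\Phi(f+g):g\in\mathcal L,\ f_u+g_u\in\mathcal P\text{ for all }u\}.$$
The function $\Psi$ is convex and invariant under translation by $\mathcal L$. It is less than $+\infty$, because $\mathcal L$ contains every family whose components are all equal.

The components of an element of $\mathcal L$ have a common integral $\tau$. If they lie in $\mathcal P$, they are $\tau$ times the densities of a regular family. Since $\min_{\tau>0}\tau(x+\log\tau-1)=-e^{-x}$, we get $\Psi(0)=-e^{-\eta}$. From $2\Psi(0)\le\Psi(f)+\Psi(-f)$ it follows that $\Psi$ is finite everywhere.

The Hahn–Banach theorem now gives a linear functional $L$ with
$$L(f)\le\Psi(f)+e^{-\eta}\quad\text{for all }f. \tag{3.5}$$
It vanishes on $\mathcal L$.

*Step 2: the multiplier has a density.* We use an argument familiar from the theory of convex integral functionals [14]. Let $f^i$ be uniformly bounded families tending to zero almost everywhere, and let $s\in\mathbb R$. Adding the same function to every component, we obtain from (3.5)
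$$sL(f^i)\le\Phi\big(sf^i+1+|s|\max_u|f^i_u|\big)+e^{-\eta}\longrightarrow\Phi(1)+e^{-\eta}.$$
As $s$ is arbitrary, $L(f^i)\to0$. The Radon–Nikodym theorem therefore gives $T_u\in L^1(\lambda)$ with
$$L(f)=\sum_u\theta_u\lambda(T_uf_u).$$
Testing on families with equal components shows that $\sum_u\theta_uT_u=0$.

*Step 3: exponential moments.* For families in $\mathcal P$, (3.5) and $\Psi\le\Phi$ give
$$\sum_u\theta_u\lambda\big(f_u(1+T_u+\varphi_u-\log f_u)\big)\le e^{-\eta}.$$
Take for $\log f_u$ the truncation of $T_u+\varphi_u$ to $[-r,r]$. As $r$ goes from $0$ to $\infty$, the integrand increases from $1+T_u+\varphi_u$ to $e^{T_u+\varphi_u}$. By monotone convergence and concavity of the logarithm,
$$\sum_u\theta_u\log\lambda(e^{T_u+\varphi_u})\le\log\sum_u\theta_u\lambda(e^{T_u+\varphi_u})\le-\eta. \tag{3.6}$$
In particular the positive part of each $T_u$ is in $\mathcal E$. Since $\sum\theta_uT_u=0$, so is the negative part, and $T_u\in\mathcal E$.

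*Step 4: cancellation along the tree.* For any word $\alpha$ put $T^\alpha=\sum_{u\ge\alpha}\theta_uT_u$. Let $\alpha$ be a node, $a\in U$ and $f\in\mathcal M^\alpha$. By Lemma 2.4 i), the family equal to $f$ on the leaves $u\ge\alpha a$ and to zero elsewhere belongs to $\mathcal L$. Hence $\lambda(T^{\alpha a}f)=0$, and Lemma 2.4 ii) gives $T^{\alpha a}\in\mathcal A^\alpha$.

By consistency, $\nu_u(T^{\alpha a})$ is then the same for all $u\ge\alpha$. Induction from the leaves yields
$$\sum_{u\ge\alpha}\theta_u\nu_u(T_u)=\nu_{u'}(T^\alpha)\quad\text{for every leaf }u'\ge\alpha .$$
At the root $T^\emptyset=0$, so $\sum_u\theta_u\nu_u(T_u)=0$. Finally, (2.1) and (3.6) give
$$\sum_u\theta_u[H(\nu_u)-\nu_u(\varphi_u)]\ge\sum_u\theta_u\big[\nu_u(T_u)-\log\lambda(e^{T_u+\varphi_u})\big]\ge\eta,$$
contrary to (3.4). ∎

## 4 The small parameter limit for independent units

### 4.1 The model

There are $n$ units, and $\omega_j$ contains all the randomness of the $j$-th one. After the controls $\alpha=(u_0,\dots,u_{t-1})$, where $1\le t<N$, this unit emits $o^\alpha(\omega_j)\in\mathbb R^d$. The controller receives only the mean $y_t=\overline{o^\alpha}$.

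Let $O^\alpha$ list the maps $o^{\alpha'}$ for the nonempty prefixes $\alpha'\le\alpha$, and put $\mathcal G^\alpha=\sigma(\overline{O^\alpha})$. An admissible control assigns to each node $\alpha$ a $\mathcal G^\alpha$-measurable choice of the next letter. It thus produces a random leaf $u$. The optimal cost is
$$V_n=\inf\frac1n\log E\exp\big[nG^u(\overline{F^u})\big], \tag{4.1}$$
the infimum being over admissible controls.

**ASSUMPTION A**

1. $U$ is finite, and the maps $o^\alpha$ are measurable.
2. The maps $F^u:\Omega\to\mathbb R^l$ have components in $\mathcal E$.
3. The functions $G^u:\mathbb R^l\to\mathbb R$ are bounded and continuous.

For example, the units may obey $\xi^j_{t+1}=f_t(\xi^j_t,u_t,\omega_j)$ and emit $\phi_t(\xi^j_t,\omega_j)$, with $f_t$ and $\phi_t$ merely measurable. The cost may then depend on finitely many averages of bounded functions of their trajectories.

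### 4.2 The limit game and dynamic programming

The opponent chooses $\nu\in\mathcal N$. A strategy $\gamma$ of the controller consists of maps $\gamma^\alpha:\mathcal N\to U$ such that $\gamma^\alpha(\nu)$ depends only on the restriction of $\nu$ to $\mathcal A^\alpha$. Together they produce a leaf $u(\gamma,\nu)$. Put
$$\Pi(u,\nu)=G^u(\nu(F^u))-H(\nu),\qquad V=\inf_\gamma\sup_{\nu\in\mathcal N}\Pi(u(\gamma,\nu),\nu). \tag{4.2}$$

**Lemma 4.1** $V=\sup\{\min_u\Pi(u,\nu_u):(\nu_u)\text{ consistent}\}$.

*Proof.* Fix a consistent family and a strategy. At a node $\alpha$, the letter $\gamma^\alpha(\nu_u)$ is the same for all $u\ge\alpha$. Following these letters from the root, we reach a leaf with $u(\gamma,\nu_u)=u$. Hence $V$ is at least the supremum.

For the converse, put $W^u(\nu)=\Pi(u,\nu)$ and
$$W^\alpha(\nu)=\min_{a\in U}\sup\{W^{\alpha a}(\nu'):\nu'=\nu\text{ on }\mathcal A^\alpha\}.$$
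The function $W^\emptyset$ is constant. Choosing the first minimizing letter at each node defines a strategy along which $W$ does not increase. Thus $V\le W^\emptyset$.

Suppose that $c<W^\alpha(\nu)$. We claim that there is a consistent family indexed by the leaves $u\ge\alpha$, agreeing with $\nu$ on $\mathcal A^\alpha$, with all $\Pi(u,\nu_u)>c$. For each $a$ choose $\nu'_a$ agreeing with $\nu$ on $\mathcal A^\alpha$ and satisfying $W^{\alpha a}(\nu_a')>c$. If the words $\alpha a$ are leaves, this is the required family. Otherwise, join the families supplied by backward induction, using $\mathcal A^\alpha\subset\mathcal A^{\alpha a}$. The case $\alpha=\emptyset$ completes the proof. ∎

### 4.3 Small parameter limit

**Theorem 1** *Under Assumption A, $\lim_{n\to\infty}V_n=V$.*

The upper bound rests on the following fact, which we prove after the theorem.

**Proposition 4.2** *Under Assumption A, for every $\delta>0$ and all large $n$ there is a consistent family with $\min_u\Pi(u,\nu_u)\ge V_n-2\delta$.*

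*Proof of Theorem 1.* Proposition 4.2 and Lemma 4.1 give $\limsup V_n\le V$. By Lemma 4.1 and Proposition 3.3, it remains to show that
$$\liminf_n V_n\ge\min_u\Pi(u,\mu_u) \tag{4.3}$$
for every regular family $\mu_u=p_u\lambda$.

Put $P_u=\mu_u^{\otimes n}$. Proposition 3.1 provides $c$ and $\kappa$ such that, for large $n$,
$$P_{u'}(\Delta)\ge cP_u(\Delta)^\kappa\quad\text{whenever }\alpha\le u,u'\text{ and }\Delta\in\mathcal G^\alpha. \tag{4.4}$$
Define $c_0=1$ and $c_{t+1}=c(c_t/|U|)^\kappa$.

Fix an admissible control, and let $\Delta^\alpha$ be the event that the applied controls begin with $\alpha$. The events $\Delta^{\alpha a}$ partition $\Delta^\alpha$ and belong to $\mathcal G^\alpha$.

Suppose that $\alpha$ has length $t$ and that $P_u(\Delta^\alpha)\ge c_t$ for all $u\ge\alpha$, as is true at the root. Pick one such $u$, and then $a$ with $P_u(\Delta^{\alpha a})\ge c_t/|U|$. By (4.4), $P_{u'}(\Delta^{\alpha a})\ge c_{t+1}$ for all $u'\ge\alpha a$. After $N$ steps we reach a leaf $u$ with
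$$P_u(\Delta^u)\ge c_N.$$

Let $\delta>0$. By the law of large numbers, the event
$$\Gamma^u=\big\{G^u(\overline{F^u})-\overline{\log p_u}\ge\Pi(u,\mu_u)-\delta\big\}$$
has $P_u$-probability at least $1-c_N/2$ once $n$ exceeds a threshold independent of the control. Changing measure, we get
$$E\big[1_{\Delta^u}e^{nG^u(\overline{F^u})}\big]\ge e^{n(\Pi(u,\mu_u)-\delta)}P_u(\Delta^u\cap\Gamma^u)\ge\frac{c_N}2\,e^{n(\Pi(u,\mu_u)-\delta)}.$$
This proves (4.3). ∎

*Proof of Proposition 4.2.* We build exchangeable laws on $\Omega^n$ and pass to their one-unit marginals, as Csiszár [5] does for a single convex constraint.

Given bounded, nonnegative, symmetric functions $Z^u$ on $\Omega^n$, define
$$Z^\alpha=\min_{a\in U}E[Z^{\alpha a}\mid\mathcal G^\alpha],\qquad \mathcal R\big((Z^u)_u\big)=Z^\emptyset. \tag{4.5}$$
Note that $Z^\emptyset\le EZ^u$ for each $u$. Choosing a minimizing letter at each node shows that
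$$e^{nV_n}\le\mathcal R\big((e^{nG^u(\overline{F^u})})_u\big).$$
Moreover, $\mathcal R$ is subadditive in each argument $Z^u$ separately. This follows by induction from $\min(x+x',y)\le\min(x,y)+\min(x',y)$, valid for nonnegative numbers.

Let $g=\max_u\|G^u\|_\infty$. By Chernoff's bound there is a cube in $\mathbb R^l$ whose complement $B_0$ satisfies $P(\overline{F^u}\in B_0)\le l\,e^{-n(2g+1)}$ for all $u$ and $n$. Partition this cube into cubes $B_1,\dots,B_r$ on whose closures every $G^u$ oscillates by at most $\delta$.

Put $K=(r+1)^{|U|^N}$. By subadditivity there are indices $i(u)\in\{0,\dots,r\}$ such that the functions
$$Z^u=e^{nG^u(\overline{F^u})}\,1\{\overline{F^u}\in B_{i(u)}\}$$
satisfy $Z^\emptyset\ge e^{nV_n}/K\ge e^{-ng}/K$. For large $n$ no $i(u)$ is zero, since otherwise $Z^\emptyset\le l\,e^{-n(g+1)}$.

For this choice, and for every word $\alpha'$, define
$$\rho^{\alpha'}=\frac{Z^{\alpha'}}{Z^\emptyset}\prod_{\alpha a\le\alpha'}\frac{Z^\alpha}{E[Z^{\alpha a}\mid\mathcal G^\alpha]},$$
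with $0/0=0$. Each factor in the product is at most one. We have $\rho^\emptyset=1$ and $E[\rho^{\alpha a}\mid\mathcal G^\alpha]=\rho^\alpha$. Hence each $\rho^u$ is a symmetric probability density, and
$$E[\rho^u\mid\mathcal G^\alpha]=\rho^\alpha\quad(\alpha\le u),\qquad \rho^u\le Ke^{-nV_n}Z^u. \tag{4.6}$$

Let $\nu_u$ be the law of $\omega_1$ under $\rho^u\lambda^{\otimes n}$. Its mean $\nu_u(F^u)=E[\rho^u\overline{F^u}]$ lies in the closure of $B_{i(u)}$. Superadditivity of entropy relative to a product measure, together with (4.6), gives
$$nH(\nu_u)\le E[\rho^u\log\rho^u]\le\log K+n\big(G^u(\nu_u(F^u))+\delta-V_n\big).$$
Thus $\Pi(u,\nu_u)\ge V_n-2\delta$ for large $n$.

Finally, let $T\in\mathcal A^\alpha$. Then $\bar T$ is $\mathcal G^\alpha$-measurable up to a null set, so for $u\ge\alpha$,
$$\nu_u(T)=E[\rho^u\bar T]=E[\rho^\alpha\bar T].$$
The right side does not depend on $u$, and the family is consistent. ∎

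Even with a single observation, the theorem identifies the best error exponent for tests based on a sum.

**Corollary 4.3** *Let $\pi_0,\pi_1$ be equivalent laws on $\mathbb R^d$ with bounded log-likelihood ratio. Let $e_n$ be the least sum of the two error probabilities of a test between them that uses only the sum of $n$ independent samples. Then*
$$\lim_n-\frac1n\log e_n=\inf\max\{H(\nu_0|\pi_0),H(\nu_1|\pi_1)\},$$
*where $H(\cdot|\cdot)$ is relative entropy, and the infimum is over $\nu_0,\nu_1\in\mathcal N$ that agree on $\mathcal A(\mathrm{id})$, with $\lambda=\pi_0$.*

*Proof.* Take $N=2$, $U=\{0,1\}$, $o^\alpha=\mathrm{id}$ and $F^u=\log(d\pi_{1-u_1}/d\lambda)$. Let $G^u$ be the identity on an interval containing the range of $F^u$. Then $e^{nV_n}=e_n$ and $\Pi(u,\nu)=-H(\nu|\pi_{1-u_1})$. Apply Theorem 1 and Lemma 4.1. ∎

## 5 The linear case

We return to (1.1)–(1.2), and now write $V_n=\inf J_n$.

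**ASSUMPTION B**

1. $U$ is a compact metric space, $b$ is continuous, and the $g_t$ are bounded and continuous.
2. The noise is $z=\bar\omega\in\mathbb R^q$, where $\lambda$ has an everywhere finite Laplace transform.

The coordinates of $\omega$ need not be independent. Let $G(u,z)$ be the total cost $\sum_{t<N}g_t+g_N$ along (1.1). It is bounded and continuous on $U^N\times\mathbb R^q$. Let $O_t$ be the matrix that maps $z$ to $(y_1,\dots,y_t)$ when $x_0=0$ and $b=0$, and let $O_0=0$.

Given subspaces $K_0\supset\dots\supset K_{N-1}$ of $\mathbb R^q$, put
$$V(K)=\inf_\gamma\sup_z\,[G(\gamma(z),z)-I(z)], \tag{5.1}$$
where $\gamma_t(z)\in U$ may depend only on $z$ modulo $K_t$. The game (1.3) corresponds to $K_t=\ker O_t$.

**Theorem 2** *Under Assumption B,*
$$\lim_nV_n=\inf_\gamma\sup_{\nu\in\mathcal N}\big[G(\gamma(\nu),\nu(\mathrm{id}))-H(\nu)\big], \tag{5.2}$$
*where $\gamma_t(\nu)\in U$ may depend only on the restriction of $\nu$ to $\mathcal A(O_t)$. Moreover:*

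*a) If the law of $O_{N-1}\omega$ is spread out in the range of $O_{N-1}$, in particular if $\lambda$ is spread out, the limit is the value of the game (1.3).*

*b) If $\lambda$ is carried by $\mathbb Z^q$ and by no affine hyperplane, the limit is $V(K)$, where $K_t$ is the real span of $\mathbb Z^q\cap\ker O_t$.*

*c) In case b), suppose that the entries of $A,B,C,D$ lie in a number field $\mathbb K\subset\mathbb R$. Then knowing $z$ modulo $K_t$ is equivalent to knowing the outputs up to time $t$ of the systems*
$$x^\sigma_{s+1}=\sigma(A)x^\sigma_s+\sigma(B)w_s,\qquad y^\sigma_s=\sigma(C)x^\sigma_s+\sigma(D)v_s,\qquad x_0^\sigma=0,$$
*for all field embeddings $\sigma:\mathbb K\to\mathbb C$.*

*Proof.* The vector $(y_1,\dots,y_t)$ differs from $O_tz$ by a known function of the earlier controls. By induction, admissible controls are exactly those for which $u_t$ is a Borel function of $O_t\bar\omega$. For finite $U$, (5.2) is therefore Theorem 1 with $F^u=\mathrm{id}$.

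For compact $U$, call the right side of (5.2) $V$, and let $g=\|G\|_\infty$. By Chernoff's bound and (2.1), there is $R$ such that
$$P(|\bar\omega|>R)\le e^{-n(2g+1)},\qquad H(\nu)>2g\ \text{ whenever }|\nu(\mathrm{id})|>R.$$
Given $\delta>0$, choose a Borel rounding of $U$ onto a finite subset that changes $G(u,z)$ by at most $\delta$ for $|z|\le R$. Let $V'_n$ and $V'$ be the values for this subset. Rounding controls and strategies, and using $V_n,V\ge-g$, we get
$$V_n\le V'_n\le V_n+\delta+o(1),\qquad V\le V'\le V+\delta.$$
Since $V'_n\to V'$, (5.2) follows.

Suppose now that each $\mathcal A(O_t)$ consists of the affine functions whose linear part vanishes on a subspace $K_t$. Strategies then depend on $\nu$ only through its mean modulo $K_t$. For a finite Laplace transform one has
$$I(z)=\inf\{H(\nu):\nu(\mathrm{id})=z\}$$
by [8, Theorem 5.2]. So (5.2) reduces to (5.1). Surjective linear maps preserve the property of being spread out, and a) and b) follow from Proposition 2.2.

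For c), take a basis $(e_i)$ of $\mathbb K$ over $\mathbb Q$, and write $O_t=\sum_ie_iO_{t,i}$ with rational matrices $O_{t,i}$. An integer vector is in $\ker O_t$ exactly when it is in every $\ker O_{t,i}$. The common kernel of rational matrices is spanned by integer vectors, so $K_t=\bigcap_i\ker O_{t,i}$.

The matrix $(\sigma(e_i))_{\sigma,i}$ is invertible. Hence $K_t$ is also the common real kernel of the matrices $\sigma(O_t)=\sum_i\sigma(e_i)O_{t,i}$. These are the output matrices of the conjugate systems. ∎

In the remaining two examples $N=2$, $x_1=w_0$, and only $g_1$ is nonzero. The coordinates of $\omega$ are independent and uniform on $\{-1,0,1\}$. Their rate function $I_0$ is even, positive away from zero, and satisfies $I_0(s)=O(s^2)$ at zero.

**Example 5.1** Let $y_1=x_1+cv_1$ with $c\ne0$, $U=[-1,1]$, and $g_1=\min(|x_1-u_1|,2)$. In the game (1.3), the disturbances $(w_0,v_1)=\pm(s,-s/c)$ give the same output. The value of that game is therefore at least
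$$\sup_{0<s<1}\,[s-I_0(s)-I_0(s/c)]>0.$$
By Theorem 2 b), this game gives $\lim V_n$ when $c$ is rational. When $c$ is irrational the controller recovers $x_1$, and the limit is zero. The lower bound is locally uniform in $c$, so the limit is discontinuous at every $c\neq0$.

Outputs of the form $x^2+v$ are allowed in [1]. With averaged noise they can destroy the limit altogether.

**Proposition 5.2** *Let $y_1=x_1^2+v_1$, $U=[0,1]$, and $g_1=\beta\min(||x_1|-u_1|,1)$ with $0<\beta\le I_0(1/2)$. Then $V_n\to0$ along the primes, while $\liminf_mV_{m^2}>0$.*

*Proof.* Write $x_1=a/n$ and $v_1=a'/n$ with integers $a,a'$, so that $n^2y_1=a^2+a'n$.

If $n$ is prime, $a^2$ modulo $n$ determines $a$ modulo $n$ up to sign. The controller can therefore play $u_1=\operatorname{dist}(x_1,\mathbb Z)$, which costs nothing when $|x_1|\le1/2$. Chernoff's bound gives
$$1\le e^{nV_n}\le1+2e^{n(\beta-I_0(1/2))}\le3.$$

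If $n=m^2$, fix $s\in(0,1)$ and put $j=\lfloor sm\rfloor$. Both $(a,a')=(0,0)$ and $(a,a')=(mj,-j^2)$ give $y_1=0$. By Stirling's formula, each has probability at least $\exp(-n[I_0(s)+I_0(s^2)]-o(n))$. Whatever the control, one of them costs at least $\beta j/(2m)$. Hence
$$\liminf_mV_{m^2}\ge\beta s/2-I_0(s)-I_0(s^2),$$
which is positive for small $s$. ∎

## 6 Appendix

### 6.1 Proof of Proposition 2.2

In each case the listed functions are additive. In b) this is because two integer sums with the same image under $O$ differ by an element of $\mathbb Z^q\cap\ker O$. Conversely, let $T\in\mathcal A(O)$.

*Proof of a).* The case $m=1$ shows that $T$ is a function of $O\omega$. We may thus assume that $O$ is the identity and that $\lambda$ is spread out. Write $\sum_{j\le m}T(\omega_j)=t_m(S_m)$. Then
$$t_{m+m'}(s+s')=t_m(s)+t_{m'}(s')\qquad\text{for }\lambda^{*m}\otimes\lambda^{*m'}\text{-a.e. }(s,s'). \tag{6.1}$$
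The convolution square of a bounded integrable density is continuous. Hence some $\lambda^{*m}$ dominates a multiple of Lebesgue measure on an open ball $Q$.

For real $\tau$ put $\chi=e^{i\tau t_m}$. By (6.1), $\chi(s)\chi(s')$ is Lebesgue-a.e. a function of $s+s'$ on $Q\times Q$. So $\nabla\chi\otimes\chi=\chi\otimes\nabla\chi$ as distributions. It follows that $\nabla\chi$ is a constant vector times $\chi$, and that $\chi$ is the exponential of an affine function.

With $\tau=1$, we see that on $Q$ the function $t_m$ is affine plus $2\pi h$, with $h$ integer valued. With $\tau=\sqrt2$, we see that $e^{2\pi i\sqrt2\,h}$ is the exponential of an affine function. It takes countably many values, so it is constant, and so is $h$.

After subtracting an affine function from $T$, we may therefore assume that $t_m=0$ a.e. on $Q$. By (6.1), $t_{jm}=0$ Lebesgue-a.e. on the ball $jQ$, where Lebesgue measure is absolutely continuous with respect to $\lambda^{*jm}$. Applying (6.1) once more, for $\lambda$-a.e. $\omega$ and all $j$,
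$$t_{jm+1}=T(\omega)\quad\text{Lebesgue-a.e. on }\omega+jQ.$$
For any two values of $\omega$ these balls overlap when $j$ is large. Thus $T$ is almost surely constant.

*Proof of b).* Let $s_i$ be finitely many atoms, and let $n_i$ be integers with $\sum n_i=0$ and $\sum n_iOs_i=0$. The positive and negative coefficients describe two samples of the same size, with the same sum and positive probability. Hence
$$\sum_i n_iT(s_i)=0. \tag{6.2}$$
Choose $q+1$ affinely independent atoms. Every atom is a rational affine combination of them, so (6.2) shows that $T$ is affine on the atoms.

If $z\in\mathbb Z^q\cap\ker O$, a nonzero multiple of $z$ has the form $\sum n_is_i$ with $\sum n_i=0$. By (6.2), the linear part of $T$ vanishes at $z$.

*Proof of c).* Write $\omega=\sum_i2\xi_i3^{-i}$ with independent fair digits $\xi_i\in\{0,1\}$. Let $\partial_iT$ be the increment of $T$ when $\xi_i$ is changed from $0$ to $1$.

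Exchanging the $i$-th digits of $\omega_1$ and $\omega_2$ preserves their law and their sum. Hence $\partial_iT(\omega_1)=\partial_iT(\omega_2)$ almost surely, and by independence $\partial_iT$ is a constant $\tau_i$. Martingale convergence gives
$$T=\lambda(T)+\sum_i\tau_i(\xi_i-\tfrac12).$$
In a sample of size three, replace the pairs $(\xi_i,\xi_{i+1})=(1,0),(0,0),(0,0)$ by three pairs $(0,1)$. This preserves the sum, so $\tau_i=3\tau_{i+1}$. Thus $T$ is affine. ∎
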